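# A One-Fifth Law for Symmetric Factorized Metropolis Samplers on Binary Quadratic Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cui, Zhao and Yu use stochastic localization (SL) to place a binary quadratic distribution (BQD) on $N$ spins in a strong external field, where they state Poincaré inequalities for several samplers. Their bound for the parallel discrete Langevin sampler carries a factor $N$ and needs a field above $2\log N$. We determine how far such a bound can be improved by redesigning the proposal.

We consider Metropolis chains that propose independent spin flips, with arbitrary state-dependent probabilities that respect the permutation symmetries of the target. Suppose the rows of the coupling matrix have $\ell_1$ norm at most a constant $R$, and all fields have magnitude at least $H\ge 2R$. We prove that the best worst-case spectral gap is $\min\{1,(e^{6H}/N)^{1/5}\}$, up to constants and a factor $(\log N)^{1/5}$. In this class, a dimension-free gap therefore becomes possible at $H=(\frac16+o(1))\log N$. For local proposals that flip each spin with probability at most $1/2$, we also prove an $N^{-1/5}$ barrier without symmetry, on typical SL posteriors of an explicit BQD at any fixed time $t\ge1$.

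## 1. Introduction

We study Markov chains for the distribution

$$\nu(x)\propto e^{\frac12\langle x,Jx\rangle+\langle h,x\rangle},\qquad x\in\{-1,1\}^N, \tag{1}$$

where $J$ is symmetric with zero diagonal. A single gradient evaluation gives the local field at every spin. Many recent samplers therefore propose independent flips at all spins and then apply one Metropolis test (Zhang et al., 2022; Rhodes & Gutmann, 2022; Sun et al., 2023). We call such proposals *factorized*.

Wang et al. (2025) observe that SL replaces (1) by posteriors with the same $J$ and a growing field. For single-site samplers in a strong field, their Poincaré constants do not involve $N$. For the factorized discrete Langevin kernel, their Theorem 4.9 states the gap

$$1-\frac{4|h|N}{(e^{|h|/4}+e^{-|h|/4})^2}.$$

For $|h|\ge1$ this is positive only if $|h|>2\log N$. The statement concerns the unadjusted kernel, which generally does not preserve $\nu$. Their experiments use its Metropolis-adjusted version, DMALA. The factor $N$ could come from the proof, from the particular proposal, or from factorization itself.

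*How strong must the field be before some factorized Metropolis sampler has a dimension-free gap, and what is the best gap below that strength?*

We answer this for bounded row sums and for *symmetric* proposals, meaning those that treat interchangeable spins alike. Up to a logarithm, the optimal worst-case gap in a strong field $H$ is $\min\{1,(e^{6H}/N)^{1/5}\}$.

The barrier assumes no locality, smoothness or small step size, and it allows unlimited computation. The matching sampler is a corrected discrete Langevin proposal. An explicit version of it has polynomial cost per step and gap at least of order $N^{-1/5}$, while no step size gives DMALA a worst-case gap above order $\sqrt{\log N/N}$ at fixed $H$. A second barrier replaces symmetry by locality and laziness, and applies to the random fields that SL produces.

## 2. Preliminaries

### 2.1 Notations

We write $x^S$ for $x$ with the spins in $S$ flipped, $\partial_i g(x)=g(x^i)-g(x)$, and $\partial_S=\prod_{i\in S}\partial_i$. For quantities indexed by sites, a set subscript denotes a product, as in $x_S=\prod_{i\in S}x_i$. Fourier expansions are written $g=\sum_A\hat g(A)x_A$. The letter $B$ always denotes a set of three sites. The *width* of (1) is $\max_i\sum_j|J_{ij}|$.

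### 2.2 Factorized MCMC Samplers

A factorized proposal and its Metropolis chain are defined by

$$Q(x,x^S)=\prod_{i\in S}p_i(x)\prod_{i\notin S}(1-p_i(x)),$$

$$\nu(x)P(x,y)=\min\{\nu(x)Q(x,y),\,\nu(y)Q(y,x)\}\qquad(x\ne y).$$

The flip odds are $o_i=p_i/(1-p_i)$. DMALA uses $o_i=\lambda e^{-x_i(Jx+h)_i}$ with a step parameter $\lambda>0$.

The spectral gap $\gamma(Q)$ is the largest $\gamma$ such that, for all $f$,

$$\gamma\operatorname{Var}_\nu f\le\mathcal E_P(f):=\tfrac12\sum_{x,y}\nu(x)P(x,y)(f(x)-f(y))^2.$$

The Glauber gap $\gamma_{\rm GD}$ is defined in the same way from $\mathcal E_{\rm GD}(f)=\sum_i\mathbb E_\nu\operatorname{Var}_\nu(f\mid x_j,\,j\ne i)$. Always $\gamma(Q)\le2$ and $\gamma_{\rm GD}\le1$.

### 2.3 SL for Sampling

Let $X\sim\nu$, and let $Z$ be an independent standard Gaussian vector. The SL posterior at time $t$ is the BQD with couplings $J$ and field $h+tX+\sqrt t\,Z$. The schedules of Wang et al. reparametrize $t$, and their couplings are $J=-\beta W$.

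## 3. Binary Quadratic Sampling via Corrected Proposals

Put

$$U=\tfrac12\langle x,Jx\rangle,\qquad \omega_i=\frac1{1+e^{2h_ix_i}},\qquad r_i=\omega_ie^{\partial_iU/2}.$$

For each triple $B$, expand the even function

$$\eta_B:=\exp\Big(-\sum_{\{j,l\}\subset B}J_{jl}x_jx_l\Big)=\alpha_B+\sum_{i\in B}\alpha_{B,i}\,x_{B\setminus i},$$

and set $\theta_{B,i}=(\alpha_B/3+\alpha_{B,i}x_{B\setminus i})/\eta_B$. Given a step size $\lambda$ and a function $F$ on the cube, define

$$a_i[F]=-\frac{\lambda^2}4\sum_{B\ni i}\theta_{B,i}\,r_{B\setminus i}\,\partial_BF,$$

$$o_i[F]=\lambda\omega_i\,e^{\partial_iF/2+a_i[F]},\qquad \Lambda[F]=\sum_i\log(1+o_i[F]).$$

> **Algorithm 1: Corrected factorized sampler**
>
> **Input:** $J$, $h$, a step size $\lambda$, and a polynomial $G$ of degree at most three.
>
> 1. Define $F_0=U+G$ and $F_{k+1}=U+G-\Lambda[F_k]$.
> 2. At state $x$, propose independent flips with odds $o_i[F_3](x)$.
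> 3. Apply the Metropolis test and return to step 2.

The recursion compensates for the normalizing constant of the proposal. The term $a_i$ cancels the mean error caused by triple flips. The polynomial $G$ is needed only to exploit a growing field.

**Physical Intuition.** This paragraph is heuristic. In a strong positive field, the minus spins form a gas of density $\zeta\asymp e^{-2H}$. Consider a small clique in which each pair of particles has weight $w\ne1$. Let $d_n$ be the probability of deleting a given particle when $n$ are present.

Balancing the creation of $n$ particles against their simultaneous deletion forces $d_n\approx\lambda w^{-(n-1)/2}$. Balancing the moves in which one particle survives forces $1-d_n$ to be geometric in $n$ as well. The two requirements conflict at $n=3$.

The resulting error has relative size $\lambda$ and affects moves of probability $(\lambda\zeta)^3$. The log acceptance ratio then has variance about $N\zeta^3\lambda^5$, which must stay bounded.

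## 4. Theoretical Analysis

For bounded width and fields of magnitude at least $H=\vartheta\log N$, with $\vartheta>0$ fixed, the worst-case inverse gap is

- at least $N^{1/2-\vartheta-o(1)}$ for DMALA with its best step size;
- exactly $N^{\max\{0,\,1-6\vartheta\}/5+o(1)}$ for the best symmetric factorized proposal.

Section 4.1 defines the classes of proposals, Section 4.2 treats DMALA, Section 4.3 gives the main results, and Section 4.4 treats SL posteriors. The proofs are in Appendix A.

### 4.1 Setup and Key Assumptions

Let $\mathcal B(N,R,H)$ be the set of BQDs on $N$ spins with width at most $R$ and $\min_i|h_i|\ge H$. When $H\ge2R$, its members satisfy the strong-field condition of Wang et al., read coordinatewise.

**Definition 4.1.** A factorized proposal is

- *symmetric* if $Q(\sigma x,\sigma y)=Q(x,y)$ for every permutation $\sigma$ of the sites that preserves $J$ and $h$;
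- *local* if $p_i$ depends only on the spins in the connected component of $i$ in the graph of $J$;
- *lazy* if $p_i(x)\le1/2$ for all $i$ and $x$.

Any rule that computes flip probabilities from $(J,h,x)$ without using the names of the sites is symmetric. This includes DMALA, other balancing functions, globally normalized flip rates, and permutation-equivariant neural networks.

### 4.2 Warm-up Case: DMALA

The following elementary bound serves as a baseline.

**Proposition 4.2.** Let $N\ge2$, $J=0$ and $h_i=H\ge1$. For every step parameter, DMALA has gap at most $Ce^H\sqrt{\log N/N}$, where $C$ is absolute.

### 4.3 Poincaré Inequality for the Best Symmetric Proposal

**Theorem 4.3 (barrier).** For every $R>0$ there are $H_0$ and $C$ with the following property. Let $N\ge7$ and $H\ge H_0$. Take $\lfloor N/7\rfloor$ disjoint cliques of size seven with couplings $R/6$, leave the other spins isolated, and set all $h_i=H$. Then every symmetric factorized proposal satisfies

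$$\gamma(Q)\le C\Big(\frac{e^{6H}\log N}{N}\Big)^{1/5}.$$

If $Q$ is also local, the factor $\log N$ can be removed.

The proof uses one cut for all $Q$. The bound therefore also covers state-independent mixtures of these chains, such as randomized step sizes.

**Theorem 4.4 (attainment).** For every $R>0$ there is $c>0$ such that the following holds for all $N$, all $H\ge0$ and all $\nu\in\mathcal B(N,R,H)$.

(a) For suitable $\lambda$ and $G$, the proposal of Algorithm 1 is symmetric, local and lazy, and

$$\gamma(Q)\ge c\,\gamma_{\rm GD}\min\{1,(e^{6H}/N)^{1/5}\}.$$

(b) With $G=0$ and $\lambda=c'N^{-1/5}$, for a suitable $c'=c'(R)>0$, the proposal has the same three properties and $\gamma(Q)\ge c\,\gamma_{\rm GD}N^{-1/5}$. One step takes polynomially many real operations, and $O(N)$ operations if the graph of $J$ has bounded degree.

This theorem assumes neither high temperature nor a warm start. In (a), $G$ comes from a fixed-point theorem, and we do not bound the cost of finding it.

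**Corollary 4.5.** Fix $R>0$. There are $c,C>0$ such that, for all $N\ge7$ and $H\ge2R$,

$$c\min\Big\{1,\Big(\frac{e^{6H}}N\Big)^{1/5}\Big\}\le\inf_{\nu\in\mathcal B(N,R,H)}\ \sup_{Q}\ \gamma(Q)\le C\min\Big\{1,\Big(\frac{e^{6H}\log N}N\Big)^{1/5}\Big\},$$

where $Q$ ranges over symmetric factorized proposals. If $Q$ must also be local, the same bounds hold without $\log N$.

For symmetric proposals, a dimension-free worst-case gap is thus possible when $H\ge\frac16\log N-O(1)$. It requires $H\ge\frac16\log(N/\log N)-O(1)$.

### 4.4 SL Posteriors

A Gaussian field destroys all permutation symmetries, so SL posteriors need a separate argument.

**Theorem 4.6.** Let $\nu$ consist of $N/3$ disjoint triangles with all couplings equal to $2$ and all fields equal to $8$. For $t\ge1$, put $N_t=Nt^{-3/2}e^{-3t/2}$. With probability at least $1-e^{-cN_t}$, every local and lazy factorized proposal for the SL posterior at time $t$ satisfies

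$$\gamma(Q)\le CN_t^{-1/5}.$$

The constants are absolute, and the proposal may depend on the realized field.

**Remark 4.7.** This target satisfies the strong-field condition at time zero. Even so, these samplers have a polynomially small gap at any time $1\le t\le(\frac23-\varepsilon)\log N$, with high probability.

For fixed $t$, Theorem 4.4(b) shows that the order $N^{-1/5}$ is exact. Indeed, each triangle is a bounded perturbation of a product measure, so $\gamma_{\rm GD}$ is bounded below by tensorization.

## 5. Related Work

**Discrete samplers.** Locally balanced proposals are due to Zanella (2020). Sun et al. (2022) show that, on product targets, their multi-flip version optimally changes order $N^{2/3}$ spins per step. This corresponds to step size $N^{-1/3}$. Gissler et al. (2026) prove contraction estimates for discrete Langevin samplers with adjusted scores. These works analyze particular proposals. We know of no earlier bound over all symmetric factorized proposals, or of an earlier one that attains gap $N^{-1/5}$ for general bounded-width BQDs in a strong field.

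**Parallel dynamics.** Factorized kernels are also called probabilistic cellular automata. Kozlov & Vasilyev (1980) give conditions for their exact reversibility, which rule out the planar Ising model. Lemmas A.2 and A.3 are quantitative relatives of that obstruction. Dai Pra et al. (2012) show that a kernel of the unadjusted Langevin type is reversible for $\nu$ times its normalizing constant. They prove that it is accurate at high temperature when $\lambda^2N\to0$.

**Continuous analogues.** The Langevin scaling $N^{-1/3}$ is due to Roberts & Rosenthal (1998). Durmus et al. (2017) improve it to $N^{-1/5}$ on product targets in stationarity. We borrow their idea of perturbing a proposal to cancel low-order terms in the acceptance ratio. Chewi et al. (2021) use product targets for lower bounds on MALA, and Pozza & Zanella (2024) prove limits for a whole class of multiproposal methods. Our comparison with Glauber dynamics adapts the smoothing idea of Ledoux (1994).

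## 6. Conclusion and Discussion

For symmetric factorized Metropolis samplers on BQDs of bounded width, the logarithmic field in the parallel bound of Wang et al. is necessary in the worst case. The right constant is $1/6$, and below it the gap follows a one-fifth power law.

These barriers concern a class of algorithms and are not computational hardness results. Our examples are easy for a Gibbs sampler that alternates between color classes (Gonzalez et al., 2011). Samplers with auxiliary variables or separate acceptance tests for each block also lie outside the class.

We leave open the factor $(\log N)^{1/5}$ for nonlocal proposals, the sharpness of $2/3$ in Remark 4.7, and the case of a single factorized proposal with no restriction at all.

## A. Proofs for Main Theorems

**General Proof Sketch.**

- For the barriers, we show that a block moving at rate $\lambda$ violates detailed balance by order $\lambda^5$ in squared Hellinger distance, times a factor depending on the field. These violations accumulate over the blocks.
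- For attainment, we control the log acceptance ratio from every state.
- We then use the accepted moves to smooth an arbitrary function, and apply the Glauber Poincaré inequality to the result.

### A.1 Common Tools

Testing the Poincaré inequality on an indicator gives

$$\gamma(Q)\le\frac{\operatorname{Fl}(\mathcal A)}{\nu(\mathcal A)\nu(\mathcal A^c)},\qquad \operatorname{Fl}(\mathcal A):=\sum_{x\in\mathcal A,\,y\notin\mathcal A}\nu(x)P(x,y). \tag{2}$$

For probability vectors $q,q'$, define the *defect* $\epsilon=1-\sum\sqrt{qq'}=\frac12\sum(\sqrt q-\sqrt{q'})^2$. By the triangle inequality in $\ell_2$, every event $E$ satisfies

$$\big|\sqrt{q(E)}-\sqrt{q'(E)}\big|\le\sqrt{2\epsilon},\qquad q(E)\le2q'(E)+4\epsilon, \tag{3}$$

and likewise with $q,q'$ exchanged.

**Lemma A.1.** Let $\nu=\bigotimes_k\pi_k$ and $Q=\bigotimes_kQ_k$. Put $q_k(x,y)=\pi_k(x)Q_k(x,y)$ and $q_k'(x,y)=q_k(y,x)$, and let $\epsilon_k$ be their defect. If $\mathcal A$ depends only on block 1, then

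$$\operatorname{Fl}(\mathcal A)\le\big(3\min\{q_1(\mathcal A\times\mathcal A^c),\,q_1'(\mathcal A\times\mathcal A^c)\}+4\epsilon_1\big)\prod_{k\ge2}(1-\epsilon_k).$$

*Proof.* Use $\min\{au,a'u'\}\le(a+a')\sqrt{uu'}$, where $a,a'$ are the factors of block 1. Sum over the other blocks and apply (3). ∎

Finally, for $y=x^S$, define

$$T_F(x,y)=F(x)-F(y)+\tfrac12\sum_{i\in S}\big(\partial_iF(x)-\partial_iF(y)\big).$$

Since $\partial_ix_A=-2x_A\mathbf 1_{i\in A}$, evaluating on characters gives

$$T_F(x,x^S)=-2\sum_A\hat F(A)\,x_A\,\varphi(|A\cap S|),\qquad \varphi(k)=(k-1)\mathbf 1_{k\text{ odd}}. \tag{4}$$

In particular, $\varphi(k)=0$ for $k\le2$.

### A.2 Proof of Proposition 4.2

Put $z=e^{-2H}$. We may assume $Nz\ge1$, so the all-plus state has mass at most $1/2$. Let $b$ and $d$ be the flip probabilities of a plus and a minus spin. Applying (2) to $\{x_1=-1\}$ gives $\gamma\le2d$.

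From the all-plus state, a set $S$ of flips is accepted with probability $\rho^{|S|}$, where

$$\rho=\frac{1+\lambda e^{-H}}{1+\lambda e^H}=1-d(1-z).$$

As $b\ge zd$, the chain leaves this state with probability at most $(1-b(1-\rho))^N\le e^{-Nzd^2/2}$. Hence $\gamma\le2\min\{d,e^{-Nzd^2/2}\}$. Splitting at $d^2=2\log N/(Nz)$ proves the claim. ∎

### A.3 Proof of Theorem 4.3

Identify a state of a clique with its set $x\subseteq\{1,\dots,7\}$ of minus spins. Its law is

$$\pi(x)=\pi_0\,\zeta^{|x|}w^{\binom{|x|}2},\qquad \zeta=e^{-2H-2R},\qquad w=e^{2R/3}>1.$$

A *block kernel* acts on a set of size $n$ by independently adding each absent element with probability $b_n$ and deleting each present element with probability $d_n$. These numbers are arbitrary in $[0,1]$.

**Lemma A.2.** For each $w>1$ there are $\zeta_0,c>0$ with the following property. Let $\zeta\le\zeta_0$, and let $Q,Q'$ be block kernels with parameters $(b_n,d_n)$ and $(b_n',d_n')$. Then the defect of $q(x,y)=\pi(x)Q(x,y)$ and $q'(x,y)=\pi(y)Q'(y,x)$ satisfies

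$$\epsilon\ge c\,\zeta^3\min\{1,b_0/\zeta\}^5.$$

*Proof.* Otherwise there is a sequence with $\zeta\to0$, $\lambda:=b_0/\zeta>0$ and $\epsilon=o(\zeta^3\min\{1,\lambda\}^5)$. All asymptotic notation refers to this sequence. Note that $\pi_0\to1$.

By (3), $\pi_0b_0\le q(y\ne\emptyset)\le2\pi(y\ne\emptyset)+4\epsilon=O(\zeta)$. Thus $\lambda=O(1)$ and $\epsilon=o(\zeta^3\lambda^5)$. Another use of (3) gives the rule

$$\max\{q(x,y),q'(x,y)\}\gtrsim(\zeta\lambda)^3\quad\Longrightarrow\quad q(x,y)=(1+o(\lambda))\,q'(x,y). \tag{5}$$

*Step 1: additions are rare.* A set of size $n\le3$ misses at least $n+1$ elements. Therefore

$$\pi_0\zeta^nb_n^{n+1}\le q(|y|>n)\le2\pi(|y|>n)+4\epsilon=o(\zeta^n).$$

So $b_n\to0$ for $n\le3$, and in the same way $b_n'\to0$.

Applying (3) to the pair $(\emptyset,\emptyset)$ now gives $|b_0-b_0'|=O(\sqrt\epsilon)=o(\zeta\lambda)$. Applying it to $(\{1\},\emptyset)$ gives $\zeta d_1\lesssim b_0'+\epsilon$. Hence $d_1=O(\lambda)$.

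*Step 2: deleting everything.* Let $y_n=\{1,\dots,n\}$ for $n=1,2,3$. Rule (5) applies to $(\emptyset,y_n)$ and yields

$$\lambda^n(1-b_0)^{7-n}=(1+o(\lambda))\,w^{\binom n2}(d_n')^n(1-b_n')^{7-n}. \tag{6}$$

Thus $d_n'=(1+o(1))\lambda w^{-(n-1)/2}$. Since $d_1'\le1$ and $w>1$, both $d_2'$ and $d_3'$ stay bounded away from $1$.

*Step 3: keeping one element.* Define

$$\rho_n=\frac{q'(\{1\},y_n)}{q'(\emptyset,y_n)}=\frac{1-d_n'}{d_n'},\qquad \kappa_n=\frac{q(\{1\},y_n)}{q(\emptyset,y_n)}=\frac{\zeta(1-d_1)b_1^{n-1}(1-b_1)^{7-n}}{b_0^n(1-b_0)^{7-n}}.$$

For $n=2,3$ we have $\rho_n\asymp1/\lambda$. So (5) applies to $(\{1\},y_n)$, and $\kappa_n=(1+o(\lambda))\rho_n$.

The sequence $\kappa_n$ is geometric with ratio $b_1(1-b_0)/(b_0(1-b_1))$, and this ratio must be of order one. Hence $b_1\asymp\zeta\lambda$ and $\kappa_1\asymp1/\lambda$. Now (5) applies for $n=1$ as well, and $\kappa_1\kappa_3=\kappa_2^2$ gives

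$$\rho_1\rho_3=(1+o(\lambda))\rho_2^2. \tag{7}$$

*Step 4: the contradiction.* For $n=1,2,3$, we have $q(\{7\},y_n)\le\zeta d_1b_1^n=O((\zeta\lambda)^{n+1})$. By (3),

$$\frac{b_n'}{1-b_n'}=\frac{q'(\{7\},y_n)}{q'(\emptyset,y_n)}\lesssim\frac{(\zeta\lambda)^{n+1}+\epsilon}{(\zeta\lambda)^n}=o(\lambda).$$

Also $b_0=o(\lambda)$. So (6) sharpens to $d_n'=(1+o(\lambda))\lambda w^{-(n-1)/2}$, and in particular $d_1'd_3'=(1+o(\lambda))(d_2')^2$. Multiplying this by (7) gives

$$(1-d_1')(1-d_3')-(1-d_2')^2=o(\lambda).$$

Direct substitution shows that the left side equals $-\lambda(1-w^{-1/2})^2+o(\lambda)$. This is a contradiction. ∎

*Proof of the theorem.* Let $m=\lfloor N/7\rfloor$, and choose $H_0$ so that $\zeta\le\min\{\zeta_0,1/2\}$. Let $\mathcal A$ be the event that the first clique has no minus spin. Then $\nu(\mathcal A)\nu(\mathcal A^c)\gtrsim\zeta$, with constants depending on $R$.

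Define the *type* of a configuration to be the histogram of the numbers of minus spins in its cliques, together with the values of the isolated spins. There are at most $2^6(m+1)^7\le N^{13}$ types. By symmetry, all cliques in all configurations of type $\tau$ are updated by one block kernel $Q_\tau$. Parameters that are never used may be set arbitrarily.

Put $\lambda^5=C_1\log N/(m\zeta^3)$ with a large constant $C_1$. We may assume $\lambda\le1$, since $\gamma(Q)\le2$. Starting states whose type has $b_0\le\zeta\lambda$ contribute at most $7\zeta\lambda$ to $\operatorname{Fl}(\mathcal A)$.

For every other type $\tau$, fix the type $\tau'$ of the endpoint. Bound the minimum defining $P$ by the geometric mean, and discard the factors of the isolated spins, which are at most one. Then extend the sum to all states of the cliques, keeping $Q_\tau$ and $Q_{\tau'}$ fixed. By Lemma A.2, the pair $(\tau,\tau')$ contributes at most

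$$\Big(\sum_{x,y}\sqrt{\pi(x)Q_\tau(x,y)\,\pi(y)Q_{\tau'}(y,x)}\Big)^m\le e^{-cm\zeta^3\lambda^5}=N^{-cC_1}.$$

For large $C_1$, these contributions sum to at most $1/N\le\zeta^3\lambda^5\le\zeta\lambda$. So $\operatorname{Fl}(\mathcal A)\le8\zeta\lambda$, and (2) proves the first claim.

If $Q$ is also local, it is a product over components with one common block kernel. Let $\epsilon$ be the defect of that kernel with $Q'=Q$. The minimum in Lemma A.1 is at most $C\min\{b_0,\zeta\}\le C'\zeta(\epsilon/\zeta^3)^{1/5}$. We may assume $m\zeta^3\ge1$, and then

$$\gamma(Q)\lesssim\big((\epsilon/\zeta^3)^{1/5}+\epsilon/\zeta\big)e^{-(m-1)\epsilon}\lesssim(m\zeta^3)^{-1/5}.\qquad∎$$

### A.4 Proof of Theorem 4.4

After changing the signs of some spins, assume $h_i\ge H$ for all $i$. Put

$$z=e^{-2H},\qquad n_i=\frac{1-x_i}2,\qquad K=64e^{2R},\qquad v_i=n_i+Kz.$$

Then $n_i/2\le\omega_i\le v_i\le1+K$, and $\omega_i\le z$ when $n_i=0$.

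Constants $C$ depend only on $R$. We will choose a large $M=M(R)\ge1$, and then

$$\lambda=c_2\min\{1,(Nz^3)^{-1/5}\}$$

with $c_2$ small in terms of $R$ and $M$. In particular, $M\lambda\le1$.

The functions $r_{B\setminus i}$ and $\eta_B$ depend on $x_i$ through the same factor, so $\theta_{B,i}r_{B\setminus i}$ does not depend on $x_i$. Also $\sum_{i\in B}\theta_{B,i}=1$. For every $F$, it follows that

$$a_i(x^i)=-a_i(x),\qquad 2\lambda\sum_ir_ia_i=-\frac{\lambda^3}2\sum_Br_B\,\partial_BF. \tag{8}$$

**Step 1: norms.** For functions $g,F$ and families $\mathbf g=(g_i)_{i\le N}$, define

$$\|g\|_s=\sum_A(1+|A|)^s|\hat g(A)|,\qquad [F]_s=\max_j\|\partial_jF\|_s,$$

$$|\mathbf g|_s=\max_i\|g_i\|_s+\max_j\sum_i\|\partial_jg_i\|_s.$$

Only $0\le s\le16$ is used. The norm $\|\cdot\|_s$ is submultiplicative, dominates the supremum norm, and does not increase when a variable is flipped or fixed. Moreover,

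$$\sum_i\|\partial_ig\|_s\le2\|g\|_{s+1}. \tag{9}$$

By the discrete product rule, $|\cdot|_s$ is a Banach algebra norm for componentwise multiplication. Clearly $[\sum_ig_i]_s\le|\mathbf g|_s$, and (9) gives

$$|(\partial_iF)_i|_s\le3[F]_{s+1},\qquad\sum_{B\ni j}\|\partial_BF\|_s\le4[F]_{s+2},\qquad\sum_B\|\partial_j\partial_BF\|_s\le8[F]_{s+3}. \tag{10}$$

We have $[U]_s\le C$ and $|(\omega_i)_i|_s\le C$, uniformly in $h$. Hence $|(r_i)_i|_s\le C$. Consequently

$$\|\theta_{B,i}r_{B\setminus i}\|_s\le C,\qquad\|\partial_j(\theta_{B,i}r_{B\setminus i})\|_s\le C\sum_{l\in B}\big(\mathbf 1_{j=l}+\|\partial_jr_l\|_s\big).$$

With (10), this shows $|a[F]|_s\le C\lambda^2[F]_{s+3}$. The map $F\mapsto a[F]$ is linear and vanishes at $U$.

Now expand $\exp$ and $\log(1+\cdot)$ as power series in the Banach algebra. If $[F-U]_{s+3}\le1$ and $[F'-U]_{s+3}\le1$, we obtain

$$[\Lambda[F]]_s\le C\lambda,\qquad[\Lambda[F]-\Lambda[F']]_s\le C\lambda[F-F']_{s+3}.$$

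Let $G$ have degree at most three and $[G]_0\le\lambda$, so that $[G]_{16}\le C\lambda$. Put $F=F_3$ and $V=F_4-F_3$. Four applications of the last display give

$$[F-U]_4\le C\lambda,\qquad[V]_4\le C\lambda^4,\qquad|a[F]|_1\le C\lambda^3. \tag{11}$$

The flip probabilities therefore satisfy

$$p_i=\lambda r_i(1+O(\lambda)),\qquad\tfrac14e^{-R}\lambda n_i\le p_i\le2e^R\lambda\omega_i\le\tfrac12. \tag{12}$$

**Step 2: the choice of $G$.** Expand $V$ in monomials of the variables $n_i$, and let $V_{\le2}$ be the part of degree at most two. Grouping the other monomials by their three smallest indices gives

$$V=V_{\le2}+\sum_Bn_B\,u^B.$$

Here $u^B$ is $\partial_BV$ with $x_1,\dots,x_{\max B}$ fixed to $+1$. Define

$$\tau_B=\|\partial_BF\|_1+\lambda^{-3}\|\partial_BV\|_1,\qquad\Phi=\sum_B\tau_Bv_B,\qquad\Psi=\lambda^4\Phi.$$

By (9)–(11), we have $\sum_{B\ni j}\tau_B\le C\lambda$, $[\Phi]_0\le C\lambda$ and $[V_{\le2}]_0\le C\lambda^4$.

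Consider the polynomials $G$ of degree at most three, modulo constants, with the following properties: $[G]_0\le\lambda$; $G$ is invariant under the symmetries of $(J,h)$; and $G$ is a sum of functions of single connected components. They form a nonempty compact convex set.

The map $G\mapsto V_{\le2}+M\lambda^3\Phi$ is continuous and preserves the last two properties. Its values have $[\cdot]_0\le CM\lambda^4\le\lambda$. By Brouwer's theorem it has a fixed point, which we take as $G$. The resulting proposal is symmetric and local, and it is lazy by (12). Moreover,

$$\Xi:=U-\Lambda[F]-F=V-G=\sum_Bn_Bu^B-M\lambda^3\Phi+\text{const}.$$

Let $D(x,y)=\log\frac{\nu(x)Q(x,y)}{\nu(y)Q(y,x)}$, so that the acceptance probability is $\min\{1,e^{-D}\}$. Since $e^{h_ix_i}\omega_i$ is constant, for $y=x^S$ we have

$$D(x,y)=T_F(x,y)+\sum_{i\in S}\big(a_i(x)-a_i(y)\big)+\Xi(x)-\Xi(y). \tag{13}$$

Write $a_i=\lambda^2\sum_{B\ni i}\omega_{B\setminus i}\,u^{B,i}$. Then $\|u^{B,i}\|_1\le C\tau_B$ and $\|u^B\|_1\le\lambda^3\tau_B$.

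**Step 3: the mean of $D$.** Fix any $x$. Draw $Y=x^S\sim Q(x,\cdot)$ and put $\xi_i=\mathbf 1_{i\in S}$. Functions without an argument are evaluated at $x$.

We have $|\varphi(k)-2\binom k3|\le8\binom k4$ for all $k$, and

$$\mathbb E\binom{|A\cap S|}4\le C\lambda^4|A|\sum_{B\subseteq A}v_B.$$

Also $\partial_BF=-8\sum_{A\supseteq B}\hat F(A)x_A$. So (4) and (12) give

$$\mathbb ET_F=\tfrac12\sum_Bp_B\,\partial_BF+O(\Psi)=\frac{\lambda^3}2\sum_Br_B\,\partial_BF+O(\Psi). \tag{14}$$

For $|I|\le3$, $\phi\in\{n,\omega\}$ and any function $u$,

$$\big|\mathbb E(\phi_Iu)(Y)-(\phi_Iu)(x)\big|\le C\lambda v_I\|u\|_1. \tag{15}$$

Indeed, $|\phi_I(Y)-\phi_I(x)|\le\prod_{i\in I}(v_i+\xi_i)-v_I$, which has mean at most $C\lambda v_I$. Also $\mathbb E|u(Y)-u(x)|\le C\lambda\|u\|_1$ by (9).

The same bound holds for $Y^{(i)}$, obtained from $Y$ by resetting coordinate $i$ to $x_i$. Using (8), (12) and (15),

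$$\mathbb E\sum_{i\in S}\big(a_i(x)-a_i(Y)\big)=\sum_ip_i\big(a_i(x)+\mathbb Ea_i(Y^{(i)})\big)=2\lambda\sum_ir_ia_i+O(\Psi).$$

By (8), this cancels the main term of (14). By (15), the part $\sum_Bn_Bu^B$ of $\Xi$ contributes $O(\Psi)$ to $\mathbb ED$.

It remains to treat $\Phi$. Write $\mathbb Ev_i(Y)=v_i(1+e_i)$ and $c_0=e^{-R}/4$. By (12), $e_i\le c_0\lambda/8$ if $n_i=0$, and $e_i\le-c_0\lambda/(1+Kz)$ if $n_i=1$.

If $Kz\le1$ and $B$ contains a minus spin, then $\sum_{i\in B}e_i\le-c_0\lambda/4$. In every other case, $v_B\le(2Kz)^3$. By independence, in all cases

$$\mathbb Ev_B(Y)\le(1-c_0\lambda/8)v_B+C\lambda z^3.$$

Since $\sum_B\tau_B\le CN\lambda$, we conclude that

$$\mathbb ED\le(C-c_0M/8)\Psi+CM\lambda^5Nz^3. \tag{16}$$

**Step 4: the increments of $D$.** Put $\bar v_i=v_i(x)+\xi_i$ and

$$\tau_{B,j}=\sum_{i\in B}\|\partial_ju^{B,i}\|_0+\lambda^{-3}\|\partial_ju^B\|_0.$$

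By (9), $\sum_j\tau_{B,j}\le C\tau_B$. We claim that flipping $x_j$ or $y_j$ changes $D(x,y)$ by at most

$$\Delta_j:=C\min\Big\{\lambda,\ \sum_{B\ni j}\tau_B\big(\xi_{B\setminus j}+\lambda^2\bar v_{B\setminus j}\big)+\lambda^2\sum_{B\not\ni j}\tau_{B,j}\bar v_B\Big\}.$$

In (4), only sets $A\ni j$ are affected, and $\varphi(k)+\varphi(k+1)\le2\binom k2$. So $T_F$ changes by at most $\sum_{B\ni j}\tau_B\xi_{B\setminus j}\le C\lambda$. The rest of (13) changes by at most $C(|a|_0+[V-G]_0)\le C\lambda$.

For the second bound, split the rest of (13) into terms indexed by $B$. A term with $B\ni j$ has size at most $C\lambda^2\tau_B\bar v_{B\setminus j}$, both before and after the flip. A term with $B\not\ni j$ changes by at most $\lambda^2\tau_{B,j}\bar v_B$. This proves the claim.

The majorant $\Delta_j$ is nondecreasing in $\xi$ and does not involve $\xi_j$. It also dominates $|\partial_j\Psi(x)|$.

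Suppose now that the $\xi_i$ are any independent indicators with $\mathbb E\xi_i\le C\lambda v_i$, except possibly at one site $l$ with $n_l=1$. Using $\Delta_j^2\le C\lambda\Delta_j$ and $\mathbb E\bar v_i\le Cv_i$, we get

$$\sum_jv_j\,\mathbb E\Delta_j^2\le C\lambda\Big(\lambda^2\Phi+\sum_{B\ni l}\tau_B\Big)\le C\big(\Psi/\lambda+\lambda^2\big). \tag{17}$$

Under $Q(x,\cdot)$, the Efron–Stein inequality then gives

$$\operatorname{Var}D\le\sum_jp_j\,\mathbb E\Delta_j^2\le C(\Psi+\lambda^3).$$

Choose $M$, and then $c_2$, so that (16) reads $\mathbb ED\le\frac14-(M'+\frac12)\Psi$ with $M'$ large. Put $\sigma=1+\Psi$. By Chebyshev's inequality, for every $x$,

$$\mathbb P\big(1-D<\sigma/2\big)\le\frac{C(\Psi+\lambda^3)}{(\frac14+M'\Psi)^2}\le\frac C{M'}+16C\lambda^3\le\frac12. \tag{18}$$

**Step 5: two Gram matrices.** Keep $x$ fixed and let $I=\{j:n_j=1\}$. For $j\in I$, write

$$L_j=\frac{Q(x^j,Y)}{Q(x,Y)}=\prod_i\big(1+t_{ij}(\xi_i-p_i)\big).$$

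Here $p_i+p_i(1-p_i)t_{ij}$ is the probability of $y_i\ne x_i$ under $Q(x^j,\cdot)$.

For $i\ne j$ we have $|t_{ij}|\le C\|\partial_j(\partial_iF/2+a_i)\|_0$. By (9) and (11), these off-diagonal entries have absolute row and column sums at most $C$. On the diagonal, $p_j|t_{jj}|\le2$ and $p_j\ge c_0\lambda$.

Independence gives $\mathbb EL_jL_l=\prod_i(1+p_i(1-p_i)t_{ij}t_{il})$. Hence $\mathbb EL_j^2\le C/\lambda$, and for $j\ne l$,

$$|\mathbb EL_jL_l-1|\le C\Big(|t_{jl}|+|t_{lj}|+\sum_{i\ne j,l}|t_{ij}t_{il}|\Big).$$

The right side has bounded sum over $l\ne j$. So the Gram matrix of $(L_j-1)_{j\in I}$ has operator norm at most $C/\lambda$.

Next consider $(L_j\Delta_j)_{j\in I}$. Its diagonal Gram entries are at most $C\lambda$. For $j\ne l$, weighting $Q(x,\cdot)$ by $L_jL_l$ gives a product measure of total mass at most $C$. Under it, each $i\ne j,l$ has flip odds $o_i(x^j)o_i(x^l)/o_i(x)\le C\lambda v_i$.

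Let $e_{jl}$ be the mean of $\Delta_j^2$ when $\xi_l=1$ and the other $\xi_i$ are independent with means $C\lambda v_i$. Monotonicity and Cauchy–Schwarz give $\mathbb EL_jL_l\Delta_j\Delta_l\le C\sqrt{e_{jl}e_{lj}}$. Since $v_j\ge1$ on $I$, (17) shows that, for any vector $(\beta_j)_{j\in I}$,

$$\sum_{j\ne l}|\beta_j\beta_l|\sqrt{e_{jl}e_{lj}}\le\sum_l\beta_l^2\sum_{j\ne l}e_{jl}\le\frac{C\sigma}\lambda\sum_l\beta_l^2.$$

So this Gram matrix has norm at most $C\sigma/\lambda$. By duality, every function $\psi$ of $Y$ satisfies

$$\sum_{j\in I}\big(\mathbb E(L_j-1)\psi\big)^2\le\frac C\lambda\mathbb E\psi^2,\qquad\sum_{j\in I}\big(\mathbb EL_j\Delta_j\psi\big)^2\le\frac{C\sigma}\lambda\mathbb E\psi^2. \tag{19}$$

**Step 6: comparison with Glauber dynamics.** Given $f$, define

$$\chi(x,y)=\min\{(1-D(x,y))_+,\,\sigma(x)\},\qquad\mu(x)=\mathbb E\chi(x,Y),\qquad g(x)=\frac{\mathbb E\chi(x,Y)f(Y)}{\mu(x)}.$$

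By (18), $\mu\ge\sigma/4$ everywhere. Since $|\partial_j\sigma|\le\Delta_j\le1/2$, also $\mu(x^j)\ge\sigma(x)/8$. Both $\chi(x,y)$ and $\chi(x^j,y)$ vanish unless $D(x,y)\le2$, and they differ by at most $\Delta_j$.

Put $\Gamma(x)=\mathbb E[(f(Y)-f(x))^2\mathbf 1_{D\le2}]$. Then $\mathbb E_\nu\Gamma\le2e^2\mathcal E_P(f)$, and Jensen's inequality gives $(g-f)^2\le4\Gamma$. Thus $\psi=(f(Y)-g(x))\mathbf 1_{D\le2}$ satisfies $\mathbb E\psi^2\le10\Gamma(x)$.

Because $\mathbb E\chi(x,Y)\psi=0$, for $j\in I$ we have

$$\mu(x^j)\,\partial_jg(x)=\mathbb E\big[(L_j-1)\chi(x,Y)\psi\big]+\mathbb E\big[L_j\big(\chi(x^j,Y)-\chi(x,Y)\big)\psi\big].$$

Apply the two bounds in (19) to $\chi\psi$ and $|\psi|$ respectively, and divide by $\sigma(x)^2/64$. This gives

$$\sum_jn_j(\partial_jg)^2\le C\Gamma/\lambda.$$

A variable taking two values with probabilities $\pi_\pm$ has variance at most $\pi_-$ times their squared difference. Hence $\mathcal E_{\rm GD}(g)\le\mathbb E_\nu\sum_jn_j(\partial_jg)^2\le C\mathcal E_P(f)/\lambda$. Finally,

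$$\operatorname{Var}_\nu f\le2\operatorname{Var}_\nu g+2\mathbb E_\nu(f-g)^2\le\frac C{\lambda\gamma_{\rm GD}}\,\mathcal E_P(f).$$

This proves (a).

**Step 7: the explicit version.** Take $H=0$, which is a valid lower bound on any field. Set $G=0$ and $\lambda=c_2N^{-1/5}$. Then $\Psi\le CN\lambda^5$ everywhere, and $\Xi=V_{\le2}+\sum_Bn_Bu^B$.

The term $V_{\le2}$ adds $O(N\lambda^5)$ to $\mathbb ED$ and $C\lambda^4$ to $\Delta_j$. Since $N\lambda^8\le\lambda^2$, (17) still holds. Thus $\Psi$, $|\mathbb ED|$ and $\operatorname{Var}D$ are all $O(c_2^3)$, which gives (18). Steps 5 and 6 are unchanged.

One evaluation of $F_{k+1}$ needs $O(N^3)$ evaluations of $F_k$, and the recursion has fixed depth. For bounded degree, each $o_i$ is computed from a neighborhood of bounded size. This proves (b). ∎

### A.5 Proof of Corollary 4.5

Let $c_{ij}$ be the largest total variation change in the conditional law of $x_i$ caused by flipping $x_j$. Theorem 2.1 of Wu (2006) states that $\gamma_{\rm GD}\ge1-\varrho$ whenever the spectral radius $\varrho$ of $(c_{ij})$ is less than one.

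If $H\ge2R$, each local field has a fixed sign and magnitude at least $R$. Therefore $c_{ij}\le|J_{ij}|/\cosh^2R$. The row sums are at most $R/(1+R^2)\le1/2$, so $\gamma_{\rm GD}\ge1/2$. Theorem 4.4(a) now gives the left inequality.

The right inequality follows from $\gamma(Q)\le2$ and Theorem 4.3, applied with field $\max\{H,H_0\}$. ∎

### A.6 Proof of Theorem 4.6

A *proper face* of $\{-1,1\}^3$ is a vertex, an edge or a square.

**Lemma A.3.** Let $\pi$ be a BQD on three spins with all couplings $2$ and all fields in $[8,9]$. Let $Q$ be lazy and factorized, and let $\epsilon$ be the defect of $q(x,y)=\pi(x)Q(x,y)$ and its transpose. Then some proper face $\mathcal A$ satisfies $Q(x,\mathcal A^c)\le C\epsilon^{1/5}$ for all $x\in\mathcal A$, where $C$ is absolute.

*Proof.* Define

$$\lambda=\min_{\mathcal A}\ \max\{o_k(x):x\in\mathcal A,\ x^k\notin\mathcal A\}\le1,$$

where the minimum is over proper faces. It suffices to show $\epsilon\gtrsim\lambda^5$. Suppose instead that $\lambda>0$ and $\epsilon=o(\lambda^5)$ along a sequence. We pass to subsequences freely.

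Write $q(x,x^S)=e^{F(x)}o_S(x)$, where $e^F=\pi\prod_i(1-p_i)\asymp1$. By (3), if either of $q(x,y),q(y,x)$ is $\gtrsim\lambda^3$, then their ratio is $1+o(\lambda)$.

*Step 1: all odds are $\gtrsim\lambda$.* Call an edge $\{x,x^i\}$ *large* if $o_i(x)\gtrsim\lambda$. In that case $o_i(x^i)\asymp o_i(x)$.

Suppose two large edges meet at $x$, with odds $a=o_i(x)$ and $b=o_j(x)$. Put $a'=o_i(x^{\{i,j\}})$ and $b'=o_j(x^{\{i,j\}})$. The diagonal move from $x$ gives $a'b'\asymp ab$. All odds are at most one, so $a',b'\gtrsim\lambda^2$. Hence these two edges also have comparable odds at their two ends.

The moves along the other diagonal have weights of order $ab'$ and $a'b$. Their product is $\gtrsim\lambda^4$, so one of them is $\gtrsim\lambda^2$, and therefore $ab'\asymp a'b$. It follows that $a'\asymp a$ and $b'\asymp b$. Thus all four edges of the square are large.

By the definition of $\lambda$, every proper face has a large outgoing edge. If all edges of that face are large, the square rule extends this property to a face of one higher dimension. Starting from a vertex, we find that all edges are large.

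*Step 2: the proposal is nearly of Langevin form.* Put $\ell_i=\log o_i$ and $c_i=\ell_i-\partial_iF/2$. By Step 1, for all $x$ and $S$,

$$\log\frac{q(x,x^S)}{q(x^S,x)}=T_F(x,x^S)+\sum_{i\in S}\big(c_i(x)-c_i(x^S)\big)=o(\lambda).$$

The middle expression is a fixed linear map of $(F,\ell)$ on a finite-dimensional space. So $(F,\ell)$ lies within $o(\lambda)$ of a point $(F^*,\ell^*)$ of its kernel. We determine that kernel from (4):

- Sets $S$ of size one show that $c_i^*$ does not depend on $x_i$.
- Sets of size two give $\partial_jc_i^*+\partial_ic_j^*=0$. The first term is odd in $x_j$ and the second is even in $x_j$, so both vanish. Each $c_i^*$ is thus constant.
- The set of size three shows that $F^*$ has no cubic term.

Hence

$$F^*=\text{const}+\sum_i\alpha_ix_i+\sum_{i<j}K_{ij}x_ix_j,\qquad\ell_i^*=c_i^*-x_i\Big(\alpha_i+\sum_{j\ne i}K_{ij}x_j\Big),$$

with $K_{ji}=K_{ij}$. Since $0\le\log\pi-F\le3\log2$, the nonconstant Fourier coefficients of $F$ and $\log\pi$ differ by at most $\frac32\log2$. So eventually $K_{ij}\ge1/2$ and $\alpha_i\ge6$.

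*Step 3: a cubic term survives.* Let $\phi(v)=\log(1+e^v)$. The function $\log\pi=F+\sum_i\phi(\ell_i)$ is quadratic, and $\phi$ is Lipschitz. So the coefficient of $x_1x_2x_3$ in $\sum_i\phi(\ell_i^*)$ is $o(\lambda)$.

For $i=1$, that coefficient equals

$$\frac18\int_{-K_{12}}^{K_{12}}\int_{-K_{13}}^{K_{13}}\big[\phi''(c_1^*-\alpha_1+s+s')-\phi''(c_1^*+\alpha_1+s+s')\big]\,ds'\,ds.$$

Every argument $v$ here lies between the extreme values of $\ell_1^*$. Thus $\lambda\lesssim e^v\le1+o(1)$, and in this range $e^v/5\le\phi''(v)\le e^v$. As $\alpha_1\ge6$, the integrand is at most $-c\lambda$. The same holds for $i=2,3$, which is a contradiction. ∎

*Proof of the theorem.* Call a triangle *good* if its three posterior fields lie in $[8,9]$. For either value of $X_i$ and any $t\ge1$,

$$\mathbb P\big(tX_i+\sqrt t\,Z_i\in[0,1]\ \big|\ X_i\big)\ge(2\pi t)^{-1/2}e^{-(t+1)^2/(2t)}\gtrsim t^{-1/2}e^{-t/2}.$$

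The triangles are independent. By the Chernoff bound, the number $m$ of good triangles is at least $cN_t$ with probability at least $1-e^{-cN_t}$.

On this event, take any local and lazy factorized proposal. It is a product over triangles. Choose the good triangle with the smallest defect $\epsilon$, and let $\mathcal A$ be its face from Lemma A.3. Both $\mathcal A$ and its complement have posterior probability bounded below. Lemma A.1 and (2) give

$$\gamma(Q)\lesssim(\epsilon^{1/5}+\epsilon)\,e^{-(m-1)\epsilon}\lesssim m^{-1/5}\lesssim N_t^{-1/5}.\qquad∎$$
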